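# A Short Proof of the FedStream Convergence Bound for Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the FedStream manuscript bounds the training loss of federated learning with changing data buffers by five terms: initial gap, data volume, staleness, heterogeneity and drift. We prove it, with the same constants and learning rates, by applying the definition of strong convexity twice. As in the manuscript, the buffer losses are smooth and strongly convex, and one reference value serves for all rounds; we need this value to be at least the expected minimum loss of each round. The proof uses no descent lemma, variance estimate or comparison between clients. It also shows that, under these conditions, the volume, staleness and heterogeneity terms can be deleted.

## 1. Introduction

End devices receive new data all the time but can store only part of it. When they train a shared model by federated learning, the objective therefore changes between rounds. FedStream (Anonymous, 2025), which we call *the source*, pays clients to refresh their buffers. The server's cost in that mechanism is derived from a convergence bound, Theorem 3.10 of the source.

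The source's proof starts from the descent lemma, the quadratic upper bound for smooth functions, and then meets two obstacles. 1) *The Linear Term:* an inner product is split over the clients and estimated by unbiasedness, polarization, heterogeneity and Lipschitz continuity. 2) *The Quadratic Term:* the squared step is split by Jensen's inequality and estimated by variance and staleness bounds. The resulting errors are merged by means of an extra parameter $\xi$.

Both obstacles can be avoided. The theorem measures the loss on the current buffers, and the aggregated update is an exact gradient step for that loss. The tangent inequality at the new model shows that a large gradient forces a large decrease. The tangent inequality at the old model shows that a large gap forces a large gradient. Together they give the recursion behind the theorem.

Our contributions are as follows:

- We prove the bound for smooth, strongly convex buffer losses, under the source's use of a single reference value $F(w^*)$, which we make explicit in condition (4). The proof quotes no inequality other than Cauchy–Schwarz.
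- Under the same conditions, we show that three of the five terms and four of the six assumptions are unnecessary.
- The source's notation is ambiguous in two places. We follow the readings that its proof relies on, and give counterexamples to the two weaker readings.

Section 2 credits earlier work and compares the proofs. Section 3 gives the setting and the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Related Work

### 2.1. Convergence Bounds with Changing Buffers

Three analyses are closest to the theorem.

(1) *FedStream:* the source proves it in its Eqs. (25)–(37), along the route described above. Two steps are not justified as printed. Eq. (27) replaces a buffer gradient by its mean inside an inner product whose other factor depends on the same buffer. Eq. (29) absorbs a term linear in the heterogeneity into a quadratic one, which fails for fixed $\xi$ and small heterogeneity. Our proof needs neither step.

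(2) *DUFL:* Liu & Wang (2025) state the same inequality without the heterogeneity term, under a different variance assumption. It also follows from (6) below, under the conditions stated there. We have not seen their supplementary proof.

(3) *FEDBUD:* Liu & Wang (2026) prove a related bound with privacy noise. They evaluate the linear term exactly, but keep the descent lemma and the client-by-client estimate of the quadratic term.

### 2.2. Gradient Descent

The ingredients of our proof are known. Wang et al. (2019, Section III-C) note that aggregating after every local step reproduces centralized gradient descent. Comparing both the decrease and the gap with the squared gradient is the method of Polyak (1963); Karimi et al. (2016, Theorem 1) give a very short account. Kim et al. (2021, Theorem 3.1) and Iwakiri et al. (2024, Theorem 3.3) apply it to changing objectives, with step size $1/\beta$ and absolute bounds on the drift. Their statements differ from the source's, which has a range of step sizes and a signed drift.

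The shortest proof we can assemble from these works has three parts: the descent lemma, the gap inequality and the recursion. We remove the first, which is the only one that requires calculus. Convexity and a bound on one gradient difference take its place, a device familiar from line-search analysis (Bello Cruz & Nghia, 2015). This doubles the second-order error of a step, but the source's contraction factor has room for it. The saving over the source is thus its whole stochastic and client-level analysis. The saving over the assembled proof is more modest: one lemma and its integration argument.

## 3. Problem Formulation

### 3.1. Federated Learning with Data Stream

There are $N$ clients and $T$ rounds. In round $t$, client $k$ holds a possibly random buffer $\mathcal D_k(t)$ drawn from its stream $\mathcal D_k$. The buffer sizes $D_k(t)>0$ are fixed before training and obey

$$
D_k(t+1)=\theta D_k(t)+\Delta_k(t),\qquad \theta\in[0,1],\quad \Delta_k(t)\ge 0. \tag{1}
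$$

Put $D(t)=\sum_k D_k(t)$ and $p_k(t)=D_k(t)/D(t)$. For $w\in\mathbb R^d$, let $F_{k,t}(w)$ be the mean of a sample loss $f(w,x)$ over $\mathcal D_k(t)$, and let $\bar F_k(w)$ be its mean over the stream. The global loss of round $t$, written $F(w|D(t))$ in the source, is

$$
F_t(w)=\sum_{k=1}^N p_k(t)F_{k,t}(w). \tag{2}
$$

Each client takes one gradient step, and the server averages the results:

$$
w(t+1)=\sum_{k=1}^N p_k(t)\bigl(w(t)-\eta\nabla F_{k,t}(w(t))\bigr). \tag{3}
$$

The drift caused by refreshing the buffers is

$$
\Omega_t=E\bigl[F_{t+1}(w(t+1))-F_t(w(t+1))\bigr],
$$

with the expectation included as in the source's appendix. All expectations are taken to be finite.

### 3.2. Convergence Analysis

We first recall the source's measure of staleness.

**Definition 3.1.** The degree of staleness is given by $S_k(0)=1$ and, for $t>0$,

$$
S_k(t)=\frac{\theta D_k(t-1)}{D_k(t)}\bigl(S_k(t-1)+1\bigr)+\frac{\Delta_k(t-1)}{D_k(t)}.
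$$

In particular, $S_k(t)\ge0$.

The next six assumptions are the source's Assumptions 3.4–3.9, imposed for all $k$ and $t$. The first three concern the buffer losses, as Liu & Wang (2025) make explicit.

**Assumption 3.2.** $F_{k,t}$ is $\rho$-Lipschitz on a bounded region containing the iterates. (A strongly convex function cannot be Lipschitz on all of $\mathbb R^d$.)

**Assumption 3.3.** $F_{k,t}$ is $\beta$-smooth: $\|\nabla F_{k,t}(u)-\nabla F_{k,t}(v)\|\le\beta\|u-v\|$ for all $u,v$.

**Assumption 3.4.** $F_{k,t}$ is $\mu$-strongly convex, with $\mu>0$. That is, it satisfies the *tangent inequality* at every $v$:

$$
F_{k,t}(u)\ge F_{k,t}(v)+\langle\nabla F_{k,t}(v),u-v\rangle+\tfrac\mu2\|u-v\|^2\quad\text{for all }u.
$$

**Assumption 3.5.** $\nabla F_{k,t}(w(t))$ is an unbiased estimate of $\nabla\bar F_k(w(t))$, with mean squared error at most $\psi^2/D_k(t)$.

**Assumption 3.6.** $\|\nabla\bar F_k(w(t))-\nabla F_t(w(t))\|\le\delta_{k,t}$. We write $\bar\delta_k=\max_{t<T}\delta_{k,t}$.

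**Assumption 3.7.** $E\|\nabla F_{k,t}(w(t))\|^2\le G_k^2+S_k(t)\sigma^2$.

The source compares every round with one value $F(w^*)$, whose expectation we denote by $F^*$. It does not define this value separately, but its Eqs. (32)–(34) use $F(w^*)$ and $F_t(w^*)$ interchangeably under the expectation. Its convention is thus $F^*=E[F_t(w^*)]$ in every round. We need only the weaker condition

$$
E[m_t]\le F^*\quad(0\le t<T),\qquad\text{where } m_t=\inf_u F_t(u). \tag{4}
$$

**Theorem 3.8** (Theorem 3.10 of the source, strengthened)**.** *Let Assumptions 3.2–3.7 and condition (4) hold, and let $0<\eta\le\frac1{2\beta}$ and $\xi\ge2$. Put*

$$
\kappa_1=1+4\mu\beta\eta^2-2\mu\eta,\quad \kappa_2=2\beta\eta^2,\quad \kappa_3=\beta\eta^2,\quad \kappa_4=2\xi\beta\eta^2+\tfrac12\xi\eta.
$$

*Then the gaps $e_t=E[F_t(w(t))]-F^*$ satisfy*

$$
e_T\le\kappa_1^Te_0+\sum_{t=0}^{T-1}\kappa_1^{T-1-t}\left[\kappa_2\frac{N\psi^2}{D(t)}+\kappa_3\sum_{k=1}^Np_k(t)S_k(t)\sigma^2+\kappa_4\sum_{k=1}^Np_k(t)\bar\delta_k^{\,2}+\Omega_t\right]. \tag{5}
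$$

*Moreover, for the same $\eta$, Assumptions 3.3 and 3.4 and condition (4) alone give*

$$
e_T\le\kappa_1^Te_0+\sum_{t=0}^{T-1}\kappa_1^{T-1-t}\,\Omega_t. \tag{6}
$$

See Appendix A.1 for the proof.

*Remark 3.9.* The buffers may be dependent across clients and rounds, as they are when old samples are kept. Inequality (6) does not say that volume and staleness are irrelevant to learning. They can still affect $\Omega_t$, and the theorem makes no statement about test loss.

*Remark 3.10.* The source glosses strong convexity by a Polyak–Łojasiewicz inequality. Its proof, in Eq. (30), applies this inequality to the global loss:

$$
e_t\le\frac1{2\mu}E\|\nabla F_t(w(t))\|^2\qquad(0\le t<T). \tag{7}
$$

Theorem 3.8 remains true if (7), with $0<\mu\le\beta$, replaces both Assumption 3.4 and condition (4). No convexity is then needed; see Appendix A.2.

The following proposition rules out two weaker readings of the source. It plays no part in the proof of the theorem.

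**Proposition 3.11.** *Inequality (5) can fail after either of these changes to Theorem 3.8:*

*(a) condition (4) is dropped, and $F^*$ is taken to be the minimum of the time-averaged loss;*

*(b) Assumption 3.4 is replaced by the client-wise inequalities $F_{k,t}(w)-F_{k,t}(w^*)\le\frac1{2\mu}\|\nabla F_{k,t}(w)\|^2$ for all $w$, without convexity, where $w^*$ minimizes the global loss.*

The examples are in Appendix A.3.

## 4. Conclusion

For smooth, strongly convex buffer losses and a reference value satisfying (4), the FedStream bound follows from the tangent inequalities at the two ends of a gradient step. Only the initial gap and the drift are needed on its right-hand side. The argument relies on the source's update rule of one full-buffer step per client and round, and does not cover several local steps.

## A. Proofs of the Results

### A.1. Proof of Theorem 3.8

*Proof.* Fix $t<T$ and a realization of the buffers. Write $w=w(t)$, $w^+=w(t+1)$ and $g=\nabla F_t(w)$. The weights $p_k(t)$ are positive and sum to one, so $F_t$ inherits Assumptions 3.3 and 3.4, and (3) reads $w^+=w-\eta g$.

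Smoothness gives $\|\nabla F_t(w^+)-g\|\le\beta\eta\|g\|$. The tangent inequality at $w^+$ and Cauchy–Schwarz therefore yield

$$
F_t(w)-F_t(w^+)\ \ge\ \eta\langle\nabla F_t(w^+),g\rangle\ \ge\ \eta(1-\beta\eta)\|g\|^2. \tag{8}
$$

The tangent inequality at $w$ and $\|g-\mu(w-u)\|^2\ge0$ yield, for every $u$,

$$
F_t(w)-F_t(u)\ \le\ \langle g,w-u\rangle-\frac\mu2\|w-u\|^2\ \le\ \frac{\|g\|^2}{2\mu}. \tag{9}
$$

Since $1-\kappa_1=2\mu\eta(1-2\beta\eta)$ lies between $0$ and $2\mu\eta(1-\beta\eta)$, these combine to

$$
F_t(w)-F_t(w^+)\ \ge\ (1-\kappa_1)\frac{\|g\|^2}{2\mu}\ \ge\ (1-\kappa_1)\bigl(F_t(w)-m_t\bigr). \tag{10}
$$

The left side has expectation $e_t-e_{t+1}+\Omega_t$. By (4), the right side has expectation at least $(1-\kappa_1)e_t$. Hence

$$
e_{t+1}\le\kappa_1e_t+\Omega_t. \tag{11}
$$

We have $\mu\le\beta$, as one sees by adding the tangent inequalities at two distinct points and using smoothness. Thus $\kappa_1\ge1-2\mu\eta\ge0$, and iterating (11) gives (6). The three additional terms in (5) are nonnegative, so (5) follows. ∎

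### A.2. Proof of Remark 3.10

*Proof.* By the mean value theorem, $F_t(w)-F_t(w^+)=\eta\langle\nabla F_t(z),g\rangle$ for some $z$ between $w$ and $w^+$. Since $\|\nabla F_t(z)-g\|\le\beta\eta\|g\|$, the outer inequality of (8) holds without convexity, and so does the first inequality of (10). Taking its expectation and applying (7) gives (11), which is iterated as before. ∎

### A.3. Proof of Proposition 3.11

*Proof.* Both examples have $d=1$, $w(0)=0$, $\theta=0$ and one sample per buffer. Their losses are Lipschitz on bounded sets.

(a) Take $N=1$, $T=2$ and $f(w,x)=\frac12w^2+x$, with samples $0,2,1$ in rounds $0,1,2$. The time-averaged loss is $\frac12w^2+1$, so $F^*=1$. Let $\mu=\beta=1$ and $\eta=\frac14$, so that $\kappa_1=\frac34$.

The model stays at $0$, where all gradients vanish. Hence Assumptions 3.5–3.7 hold with all constants zero. We have $e_0=-1$, $e_2=0$, $\Omega_0=2$ and $\Omega_1=-1$. Then (5) asserts $0\le-\kappa_1^2+2\kappa_1-1=-\frac1{16}$, which is false.

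(b) Take $N=2$, $T=1$ and $f(w,x)=\frac12(w-x)^2+2\cos w$, so that $\beta=3$. In each round, draw $x$ uniformly from $\{-6,6\}$ and give the clients $x$ and $-x$. Both stream losses and every global loss equal

$$
\phi(w)=\tfrac12w^2+18+2\cos w.
$$

Let $w^*$ minimize $\phi$ and set $F^*=\phi(w^*)$, so that (4) holds. From $w^*=2\sin w^*$ we get $|w^*|\le2$, and hence $f(w^*,\pm6)\ge6$. For $x=\pm6$ and every $w$,

$$
f(w,x)-f(w^*,x)\le\tfrac12(w-x)^2-4\le(w-x-2\sin w)^2=|\partial_wf(w,x)|^2,
$$

where the middle step uses $\frac12a^2-b^2\le(a-b)^2$. So the client-wise inequalities hold with $\mu=\frac12$.

Since $\phi'(0)=0$, the model stays at $0$. Assumptions 3.5–3.7 hold with $\psi=G_k=6$ and $\sigma=\delta_{k,t}=0$. Also $\Omega_0=0$, and

$$
e_1=e_0\ge\phi(0)-\phi(\pi/2)=2-\pi^2/8>\tfrac12.
$$

Inequality (5) reduces to $(1-6\eta)e_0\le216\eta$, which is false for $\eta=10^{-3}$. ∎
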